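\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\SIR}{{\rm SIR}}
\newcommand{\SINR}{{\rm SINR}}
\allowdisplaybreaks

\begin{document}

\title{Partition-based Caching with Distance-Ordered SIC in Poisson Networks: Exact Performance under Rayleigh Fading and the Error of the Independence Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under partition-based caching, a user recovers a file by decoding its nearest base stations one after another with successive interference cancelation (SIC). The known expressions for the successful transmission probability in Poisson networks treat the decoding events as independent. In this paper, we remove this assumption. First, for the interference-limited Rayleigh fading model of Jiang and Cui, we express the successful transmission probability exactly, for coded and uncoded caching and every file size, by a recursion in one real variable. Then, we determine the error of the independence approximation in that model. With $i\ge2$ decoding stages, the ratio of the true probability to the approximation increases strictly with the file size, from $1$ to an explicit constant of size $e^{\Theta(i^2)}$. Next, we maximize the true probability within a factor $1-\epsilon$, using polynomially many arithmetic operations and special function evaluations. The earlier guarantee was $\frac12$, for the approximate objective. Finally, we consider Nakagami fading with parameter $\nu$ and path loss exponent $\alpha>2$. Without noise, the independence approximation is a lower bound at all thresholds if and only if $\nu\ge1-2/\alpha$, and it is exact at all thresholds if and only if $\nu=1-2/\alpha$. For $\nu\ge1-2/\alpha$, the lower bound also holds with noise.
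\end{abstract}

\section{Introduction}

A base station (BS) can hold only a small part of a content library. If each BS stores a fraction of a file, and a user combines the fractions held by several nearby BSs, many more files become locally available. The price is that the user has to decode several signals, each in the presence of the remaining ones. A good design therefore depends on the probability that all these decodings succeed.

In \cite{JC}, Jiang and Cui propose a coded design based on random linear network coding (RLNC) and an uncoded (UC) design. The BSs form a Poisson point process (PPP), and the user applies successive interference cancelation (SIC) in order of distance. Their Theorems 1 and 2 give the successful transmission probabilities under the assumption, adopted from \cite{WQ}, that the decoding events are independent. They maximize the resulting expressions within a factor $\frac12$. In \cite{XT}, Xu and Tao use the same approximation to study offloaded traffic and ergodic rate. Both papers check it by simulation. However, the decoding events share their interferers, and the signal of one stage is interference for all earlier stages. These two effects act in opposite directions, so even the sign of the error is not evident.

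More is known when signals are decoded in order of instantaneous power. In \cite{ZH}, Zhang and Haenggi bound the probability of decoding the $i$ strongest signals. In \cite{BK}, B{\l}aszczyszyn and Keeler obtain the joint law of the strongest signal fractions, which is applied to SIC in \cite{AW}. In power order, fading can be absorbed into the PPP. In distance order it cannot, and these results do not give the probability needed in \cite{JC,XT}. For finitely many transmitters at fixed distances, closed-form SIC outage probabilities under Rayleigh fading are available; see, e.g., \cite{Me}. To our knowledge, neither an exact expression for the probability in \cite{JC} nor the sign and size of the approximation error has been given.

This paper settles these questions. The contributions are as follows.
\begin{itemize}
\item First, in the model of \cite{JC} (Rayleigh fading, no noise), we obtain the exact successful transmission probabilities of both designs. A change of measure reduces the joint decoding probability to an expectation over a monotone scalar Markov chain.
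\item Then, in the same model, we prove that the expressions in \cite{JC} are lower bounds, and we find their worst-case error. With $\delta=2/\alpha$ and $i\ge2$ stages, the ratio of the true probability to the approximation increases strictly with the file size from $1$ to
\[
\frac{(\pi\delta/\sin\pi\delta)^{i(i+1)/2}}{\Gamma(1-\delta)^i\,\Gamma(1+i\delta)}.
\]
At each fixed file size, the ratio for RLNC grows exponentially with the number of subfiles.
\item Next, we compute these probabilities to any relative accuracy with polynomially many operations, counting an evaluation of a special function as one operation. This gives a $1-\epsilon$ guarantee for the true objective under both designs.
\item Finally, we show that under Nakagami-$\nu$ fading with $\nu\ge1-\delta$, the signal-to-interference-plus-noise ratios of the stages are associated random variables, at every noise level. Without noise, the threshold $1-\delta$ is sharp, and it is the only value of $\nu$ at which the stages are independent.
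\end{itemize}

\section{System Model and Performance Metric}

\subsection{Network Model}
We use the model of \cite{JC}. The BSs form a homogeneous PPP of density $\lambda_b$ in the plane, and all transmit with the same power. Their distances from a user at the origin are $d_1<d_2<\cdots$. The power gain from BS $j$ is $g_jd_j^{-\alpha}$, where $\alpha>2$ and the $g_j$ are i.i.d.\ and independent of the PPP. Except where stated otherwise, $g_j$ is exponential with mean $1$ (Rayleigh fading) and there is no noise. There are $N$ files of $S$ bits, requested with probabilities $a_1>\cdots>a_N>0$. The bandwidth is $W$ and the slot length is $T$. Put
\[
\delta\triangleq\frac2\alpha\in(0,1),\qquad \omega\triangleq\frac{1-\delta}{\delta},\qquad r\triangleq\frac{S\ln2}{WT}.
\]

\subsection{Caching Designs}
Each BS has room for $K$ files, where $1\le K<N$, and the user can decode at most $M$ signals. A design is a vector $\mathbf s$ with
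\begin{equation}\label{eq:feas}
s_n\in\Big\{0,1,\frac12,\dots,\frac1M\Big\},\qquad \sum_{n=1}^Ns_n\le K.
\end{equation}
If $s_n>0$, file $n$ is split into $k_n\triangleq1/s_n$ subfiles. Under the RLNC design, each BS stores one coded subfile, and any $k_n$ of these recover the file. Under the UC design, each BS stores one of the $k_n$ subfiles, chosen uniformly and independently of everything else. A request for a file with $s_n=0$ fails.

\subsection{File Transmission and Reception}
Under the RLNC design, the $k_n$ nearest BSs send their subfiles simultaneously. Under the UC design, the $m_n$ nearest BSs do so, where $k_n\le m_n\le M$, and $m_n=1$ if $k_n=1$. The user decodes and cancels the signals in order of distance until it has the file. The signal-to-interference ratio (SIR) at stage $j$ is
\[
\SIR_j=\frac{g_jd_j^{-\alpha}}{\sum_{l>j}g_ld_l^{-\alpha}},
\]
and this stage succeeds if $\ln(1+\SIR_j)>s_nr$.

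\subsection{Performance Metric}
For $x>0$, define
\[
H_i(x)\triangleq\Pr\big[\ln(1+\SIR_j)>x,\ 1\le j\le i\big],\qquad
\widetilde H_i(x)\triangleq\prod_{j=1}^i\Pr\big[\ln(1+\SIR_j)>x\big].
\]
Let $q^c(\mathbf s)$ and $q^u(\mathbf s,\mathbf m)$ be the probabilities that a random request succeeds under the RLNC and UC designs. In particular,
\begin{equation}\label{eq:qc}
q^c(\mathbf s)=\sum_{n:s_n>0}a_nH_{k_n}(s_nr).
\end{equation}
We write $\widetilde q^c$ and $\widetilde q^u$ for the expressions in Theorems 1 and 2 of \cite{JC}. They use $\widetilde H_i$ in place of $H_i$.

\section{Performance Analysis and Optimization of RLNC Caching Design}

We first treat an arbitrary file size, then the two asymptotic regimes, and then the choice of $\mathbf s$.

\subsection{Performance Analysis of RLNC Caching Design}

\subsubsection{Performance Analysis in General File Size Regime}
For $z,c\ge0$, let
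\[
F(z)\triangleq1+\delta z^\delta\int_0^z\frac{t^{-\delta}}{1+t}\dd t,\qquad
\kappa(c)\triangleq\ln F(e^c-1),\qquad
\psi(c)\triangleq(e^c-1)^\delta e^{-\kappa(c)}.
\]
The single-stage probabilities are known: $\Pr[\SIR_j>\theta]=F(\theta)^{-j}$ (see \cite{ABG} for $j=1$ and \cite[Appendix A]{JC} for all $j$). Hence
\begin{equation}\label{eq:approx}
\widetilde H_i(x)=e^{-\kappa(x)\,i(i+1)/2}.
\end{equation}
Appendix A shows that $\psi$ increases strictly from $\psi(0)=0$. Given $x>0$ and independent uniform variables $U_1,U_2,\dots$ on $(0,1)$, we can therefore define a Markov chain by
\begin{equation}\label{eq:chain}
c_1=0,\qquad c_{j+1}=\psi^{-1}\big(U_j^{1/j}\,\psi(c_j+x)\big).
\end{equation}
Since $0<c_{j+1}<c_j+x$, we have $c_j\le(j-1)x$.

\begin{Lem}[Joint Decoding Probability]\label{lem:exact}
For all $i\ge1$ and $x>0$,
\begin{equation}\label{eq:exact}
H_i(x)=\E\exp\Big(-\sum_{j=1}^ij\,[\kappa(c_j+x)-\kappa(c_j)]\Big).
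\end{equation}
Equivalently, $H_i(x)=v_1^{i,x}(0)$, where $v_{i+1}^{i,x}\equiv1$ and, for $j=i,\dots,1$,
\begin{equation}\label{eq:rec}
v_j^{i,x}(c)=\frac{e^{-j[\kappa(c+x)-\kappa(c)]}}{\psi(c+x)^j}\int_0^{c+x}v_{j+1}^{i,x}(u)\dd\big(\psi(u)^j\big).
\end{equation}
\end{Lem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

Comparing \eqref{eq:approx} with \eqref{eq:exact}, we see that the independence approximation amounts to holding the chain at $0$. To state the resulting error, let
\[
A\triangleq\Gamma(1-\delta)\Gamma(1+\delta)=\frac{\pi\delta}{\sin\pi\delta},\qquad
C_i\triangleq\frac1{\Gamma(1-\delta)^i\,\Gamma(1+i\delta)},\qquad
R_i\triangleq C_iA^{i(i+1)/2}.
\]
Since $A>1$, Stirling's formula gives $\ln R_i\sim\frac{i^2}{2}\ln A$ for fixed $\alpha$.

\begin{Lem}[Error of the Independence Approximation]\label{lem:error}
(i) For $i\ge2$, the ratio $H_i(x)/\widetilde H_i(x)$ is strictly increasing in $x$. It tends to $1$ as $x\to0$ and to $R_i$ as $x\to\infty$. Moreover, $1=R_1\le R_2\le\cdots$.

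(ii) For each $r>0$, there are constants $0<b_-\le b_+$, depending only on $\alpha$ and $r$, such that
\[
e^{b_-(k-1/k)}\le\frac{H_k(r/k)}{\widetilde H_k(r/k)}\le e^{b_+(k-1/k)}\qquad\text{for all }k\ge1.
\]
\end{Lem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

The two lemmas give our main result.

\begin{Thm}[Exact Performance of RLNC in General File Size Regime]\label{thm:main}
Assume Rayleigh fading and no noise. For every $\alpha>2$, $S>0$ and $\mathbf s$ satisfying \eqref{eq:feas},
\[
q^c(\mathbf s)=\sum_{n:s_n>0}a_n\,v_1^{k_n,\,s_nr}(0),
\]
with $v_1$ given by \eqref{eq:rec}. Furthermore,
\begin{equation}\label{eq:sandwich}
\widetilde q^c(\mathbf s)\le q^c(\mathbf s)\le R_M\,\widetilde q^c(\mathbf s).
\end{equation}
The first inequality is strict if and only if $0<s_n<1$ for some $n$. The constants $1$ and $R_M$ are the best that hold for all $S$ and $\mathbf s$.
\end{Thm}
\begin{IEEEproof}
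Apply Lemmas \ref{lem:exact} and \ref{lem:error}(i) to each term of \eqref{eq:qc}, noting that $H_1=\widetilde H_1$. For the last claim, take $\mathbf s=(\frac1M,0,\dots,0)$ and let $S\to0$ or $S\to\infty$.
\end{IEEEproof}

\subsubsection{Performance Analysis in Small File Size Regime}
For small files, the error first appears at second order.

\begin{Lem}[Performance of RLNC in Small File Size Regime]\label{lem:small}
For fixed $\mathbf s$, as $S\to0$,
\[
q^c(\mathbf s)-\widetilde q^c(\mathbf s)=\frac{\delta^3r^2}{3(1+\delta)(2-\delta)(1-\delta)^2}\sum_{n:s_n>0}a_n\Big(\frac1{s_n}-s_n\Big)+o(r^2).
\]
\end{Lem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

Thus the linear expansion in \cite[Lemma 2]{JC} is also valid for the true probability.

\subsubsection{Performance Analysis in Large File Size Regime}
For large files, the error affects the leading term.

\begin{Lem}[Performance of RLNC in Large File Size Regime]\label{lem:large}
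For fixed $i$, as $x\to\infty$,
\begin{equation}\label{eq:tail}
H_i(x)\sim C_i\,e^{-\delta x\,i(i+1)/2}.
\end{equation}
Hence, for fixed $\mathbf s\ne\mathbf 0$ and $k=1/\max_ns_n$, as $S\to\infty$,
\[
q^c(\mathbf s)\sim C_k\,2^{-\frac{(k+1)S}{\alpha WT}}\sum_{n:s_n=1/k}a_n.
\]
\end{Lem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

The expression in \cite[Lemma 3]{JC} has the same exponent, but is smaller by the factor $R_k$. The case $i=1$ of \eqref{eq:tail} is known \cite{GH}. The bounds in \cite[Proposition 5]{ZH} give the same asymptote for SIC in power order. So, at high rates, the two orders succeed with asymptotically equal probabilities.

\subsection{Performance Optimization of RLNC Caching Design}

\subsubsection{Performance Optimization in General File Size Regime}
We now optimize the true probability.

\begin{Prob}[RLNC Caching Design]\label{prob}
Find $q^{c*}\triangleq\max_{\mathbf s}q^c(\mathbf s)$ subject to \eqref{eq:feas}.
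\end{Prob}

A maximizer of $\widetilde q^c$ need not solve Problem \ref{prob}. Take $N=M=2$ and $K=1$. The only candidates are $(1,0)$ and $(\frac12,\frac12)$, with values $a_1H_1(r)$ and $H_2(r/2)$. Since $\kappa'(0)=1/\omega$, Lemma \ref{lem:small} gives $H_2(r/2)/H_1(r)=1-r/(2\omega)+O(r^2)$. For small $r$, we can thus choose $a_1\in(\frac12,1)$ with
$\widetilde H_2(r/2)<a_1H_1(r)<H_2(r/2)$, and the two objectives then select different designs.

In what follows, an \emph{operation} is an arithmetic operation, a comparison or a rounding of real numbers, or an evaluation of $\exp$, $\ln$ or $F$. The same functions are needed to evaluate $\widetilde q^c$. The chain \eqref{eq:chain} does not amplify rounding errors, which leads to the next lemma.

\begin{Lem}[Evaluation with Guaranteed Accuracy]\label{lem:eval}
For $\epsilon\in(0,1)$, a number $\widehat H$ with $(1-\epsilon)H_i(x)\le\widehat H\le H_i(x)$ can be computed deterministically in $O(\epsilon^{-1}i^4\ln(2+ix/\omega))$ operations.
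\end{Lem}

\begin{Thm}[Near Optimal Solution to Problem \ref{prob}]\label{thm:opt}
Assume Rayleigh fading and no noise. For $\epsilon\in(0,1)$, a feasible $\mathbf s$ with $q^c(\mathbf s)\ge(1-\epsilon)q^{c*}$ can be computed deterministically in
$O\big(\epsilon^{-1}[MN^3+M^5\ln(2+r/\omega)]\big)$ operations.
\end{Thm}
\begin{IEEEproof}Appendix E proves Lemma \ref{lem:eval} and Theorem \ref{thm:opt}.\end{IEEEproof}

The proof uses the knapsack formulation of \cite{JC} and classical profit scaling \cite{La}. The new ingredient is Lemma \ref{lem:eval}.

\subsubsection{Performance Optimization in Small and Large File Size Regimes}
The designs in \cite[Lemmas 4 and 5]{JC} remain optimal for the true objective. Let $K$ be an integer. As $S\to0$, we have $q^c(\mathbf s)\to\sum_{n:s_n>0}a_n$. If $KM\le N$, this limit is uniquely maximized by $s_n=1/M$ for $n\le KM$. As $S\to\infty$, Lemma \ref{lem:large} gives $q^c(\mathbf s)/H_1(r)\to\sum_{n:s_n=1}a_n$, which is uniquely maximized by $s_n=1$ for $n\le K$. There are finitely many designs, so these two solve Problem \ref{prob} for all sufficiently small and all sufficiently large $S$, respectively.

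\section{Performance Analysis and Optimization of UC Caching Design}

Let $p(k,i)$ be the probability that uniform draws from $k$ coupons first complete the collection at draw $i$. As in \cite{JC}, $p(1,1)=1$ and
\[
p(k,i)=\sum_{l=0}^{k-1}(-1)^l\binom{k-1}{l}\Big(1-\frac{l+1}k\Big)^{i-1},\qquad i\ge k\ge2.
\]

\begin{Thm}[Exact Performance and Optimization of UC]\label{thm:uc}
Assume Rayleigh fading and no noise. For every feasible $(\mathbf s,\mathbf m)$,
\[
q^u(\mathbf s,\mathbf m)=\sum_{n:s_n>0}a_n\sum_{i=k_n}^{m_n}p(k_n,i)\,v_1^{i,\,s_nr}(0),
\qquad \widetilde q^u\le q^u\le R_M\widetilde q^u.
\]
If $\mathbf s\ne\mathbf0$ and $k=1/\max_ns_n$, then $q^u(\mathbf s,\mathbf m)\sim k!\,k^{-k}q^c(\mathbf s)$ as $S\to\infty$. For $\epsilon\in(0,1)$, a design attaining at least $1-\epsilon$ times the maximum of $q^u$ can be computed in $O\big(\epsilon^{-1}[MN^3+M^6\ln(2+Mr/\omega)]\big)$ operations.
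\end{Thm}
\begin{IEEEproof}
The placement is independent of the SIRs. Conditioning on the number of stages needed gives the formula, and Lemma \ref{lem:error}(i) gives the bounds. By \eqref{eq:tail}, the term $(n,i)$ decays with exponent $\delta r\,i(i+1)/(2k_n)$. This is smallest exactly when $i=k_n=k$, and $p(k,k)=k!\,k^{-k}$.

Since $q^u$ increases with $m_n$, we may take $m_n=M$ whenever $0<s_n<1$. Apply Lemma \ref{lem:eval} to the at most $M^2$ numbers $H_i(r/k)$ with $k\le i\le M$. Nonnegative combinations preserve relative accuracy, so the knapsack step in Appendix E applies unchanged.
\end{IEEEproof}

\section{Performance Analysis under Nakagami Fading}

We now ask how far the lower bound in \eqref{eq:sandwich} extends. Let the $g_j$ be gamma distributed with any shape $\nu>0$, so that $\nu=1$ is Rayleigh fading. Let $\SINR_j$ be obtained by adding a constant noise term $\sigma^2\ge0$ to the denominator of $\SIR_j$. A random vector is \emph{associated} if any two bounded, coordinatewise nondecreasing functions of it have nonnegative covariance \cite{EPW}.

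\begin{Thm}[Dependence between Decoding Stages]\label{thm:naka}
Let $\alpha>2$.

(i) If $\nu\ge1-\delta$, then $(\SINR_1,\dots,\SINR_i)$ is associated for every $i$ and every $\sigma^2\ge0$. In particular, for all thresholds $\theta_1,\dots,\theta_i$,
\begin{equation}\label{eq:pod}
\Pr[\SINR_j>\theta_j,\ 1\le j\le i]\ge\prod_{j=1}^i\Pr[\SINR_j>\theta_j].
\end{equation}

(ii) If $\sigma^2=0$, the variables $\SIR_1,\SIR_2,\dots$ are independent if and only if $\nu=1-\delta$. In that case, $1/(1+\SIR_j)$ has the ${\rm Beta}(j\delta,1-\delta)$ law.

(iii) If $\sigma^2=0$ and $\nu<1-\delta$, then \eqref{eq:pod} fails for $i=2$ and all sufficiently large $\theta_1=\theta_2$.
\end{Thm}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

Part (i) with $\nu=1$ also shows that the approximate conditional success probability in \cite[Lemma 1]{XT} is a lower bound.

\begin{Rem}[Relation with Size-Biased Sampling]
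At $\nu=1-\delta$, Appendix D shows that the gains are i.i.d.\ exponential given the set of received powers. Distance order is then a size-biased order of these powers. The beta variables in (ii) are therefore the classical stick-breaking variables of Perman, Pitman and Yor \cite{PPY}, which were brought to wireless networks in \cite{KB}. For $j=1$ and $\alpha=4$, part (ii) says that $\SIR_1/(1+\SIR_1)$ has the arcsine law under Nakagami-$\frac12$ fading. This is the statement of \cite[Conjecture 1]{Ha}.
\end{Rem}

\section{Numerical Results}

We evaluate the closed forms at $\alpha=4$, the value used in \cite{JC}. The worst-case error factors are
\[
R_2=\frac{\pi^2}{8}\approx1.23,\quad R_3=\frac{\pi^4}{48}\approx2.03,\quad R_4=\frac{\pi^8}{2048}\approx4.63,\quad R_5=\frac{\pi^{12}}{61440}\approx15.04.
\]
They are approached for large files, where the probabilities themselves are small. For a small file with $k$ subfiles, the leading term of the error in Lemma \ref{lem:small} is $\frac2{27}(k-\frac1k)r^2$. At $S=2000$, $WT=10^4$ and $k=5$, this term is about $0.007$, in line with the good accuracy reported in \cite{JC}.

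\section{Conclusion}

For interference-limited Poisson networks with Rayleigh fading, we found the exact successful transmission probabilities of the two partition-based caching designs, and optimized them within a factor $1-\epsilon$. The independence approximation is conservative in this model. It is accurate to first order for small files, while its error factor with $i$ stages rises to $R_i$ for large files. Under Nakagami fading without noise, it is conservative at all thresholds exactly when $\nu\ge1-2/\alpha$.

\section*{Appendix A: Proof of Lemma \ref{lem:exact}}

\emph{Properties of $\kappa$ and $\psi$.} Write $F(z)=1+zw(z)$, where
\[
w(z)=\delta\int_0^1\frac{u^{-\delta}}{1+zu}\dd u.
\]
The function $w$ is smooth on $(-1,\infty)$, with $w>0$, $w'<0$, $w(0)=1/\omega$ and $w'(0)=-\delta/(2-\delta)$. The definition of $F$ gives $zF'(z)=\delta(F(z)-1)+\delta z/(1+z)$. Hence, with $z=e^c-1$,
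\begin{equation}\label{eq:der}
\kappa'(c)=\delta+\delta\frac{F(z)-1}{zF(z)}=\delta+\frac{\delta}{z+1/w(z)},\qquad
L(c)\triangleq\frac{\psi'(c)}{\psi(c)}=\frac{\delta}{zF(z)}.
\end{equation}
The function $z+1/w(z)$ has a positive derivative and is at least $c+\omega$. Therefore, on $[0,\infty)$,
\begin{equation}\label{eq:concave}
\kappa''<0,\qquad 0<\kappa'(c)-\delta\le\frac{\delta}{c+\omega},\qquad
\kappa''(0)=-\frac{\delta^2}{(2-\delta)(1-\delta)^2}.
\end{equation}
Since $F$ and $z/c$ increase, both $L(c)$ and $cL(c)$ are positive and decreasing on $(0,\infty)$. Also, $cL(c)\to\delta$ as $c\to0$.

\emph{Normalization.} This step holds for any fading law and with noise. Put $\mu_j=(\pi\lambda_bd_j^2)^{1/\delta}$, so that the $\mu_j^\delta$ are the arrival times of a unit-rate Poisson process. Let $\eta\ge0$ be the correspondingly rescaled noise, and set
\[
X_j=\frac{g_j}{\mu_j},\qquad Z_j=\mu_j\Big(\eta+\sum_{l>j}X_l\Big),\qquad V_j=\frac{\mu_j}{\mu_{j+1}}.
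\]
Then $\SINR_j=g_j/Z_j$, and
\begin{equation}\label{eq:back}
Y_j\triangleq Z_j+g_j,\qquad Z_j=V_jY_{j+1}.
\end{equation}
Given $(\mu_l)_{l\ge i}$, the numbers $(\mu_j/\mu_i)^\delta$, $j<i$, are uniform order statistics. Their consecutive ratios are independent, a standard fact also used in \cite{KB,Ha}. Thus
\begin{equation}\label{eq:indep}
Z_i,\ g_1,\dots,g_i,\ V_1,\dots,V_{i-1}\ \text{ are independent},\qquad \Pr[V_j\le v]=v^{j\delta},\quad 0\le v\le1.
\end{equation}

\emph{Integrating out the fading.} Now take Rayleigh fading and $\eta=0$. The probability generating functional of the PPP gives $\E[e^{-zZ_i}\mid\mu_i]=\exp(-\mu_i^\delta zw(z))$. Since $\mu_i^\delta$ is gamma distributed with shape $i$,
\begin{equation}\label{eq:lap}
\E e^{-zZ_i}=F(z)^{-i}.
\end{equation}
Let $\theta=e^x-1$ and $E_j=\{g_j>\theta Z_j\}$. For $y,Z\ge0$,
\begin{equation}\label{eq:mem}
\int_{\theta Z}^\infty e^{-y(Z+g)}e^{-g}\dd g=\frac{e^{-(y+(1+y)\theta)Z}}{1+y}.
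\end{equation}
Define $y_1=0$, $z_j=y_j+(1+y_j)\theta$ and $y_{j+1}=V_jz_j$. These depend only on the variables $V_l$. We claim that, for $1\le j\le i$,
\[
H_i(x)=\E\Big[e^{-z_jZ_j}\prod_{l\le j}\frac1{1+y_l}\prod_{j<l\le i}\mathbf 1_{E_l}\Big].
\]
By \eqref{eq:back} and \eqref{eq:indep}, $g_j$ is independent of the collection formed by $Z_j$, the variables $V_l$, and the events $E_l$ with $l>j$. The case $j=1$ follows by integrating over $g_1$. To pass from $j$ to $j+1$, write $z_jZ_j=y_{j+1}(Z_{j+1}+g_{j+1})$ and integrate over $g_{j+1}$ using \eqref{eq:mem}. Taking $j=i$ and applying \eqref{eq:lap}, we get
\begin{equation}\label{eq:raw}
H_i(x)=\E\Big[F(z_i)^{-i}\prod_{j=1}^{i-1}\frac1{1+y_{j+1}}\Big].
\end{equation}

\emph{Change of measure.} In \eqref{eq:raw}, use the coordinates $c_j=\ln(1+y_j)$, so that $\ln(1+z_j)=c_j+x$. Given the past, $c_{j+1}$ has density $j\delta(e^c-1)^{j\delta-1}z_j^{-j\delta}e^c$ on $0<c<c_j+x$. By \eqref{eq:der}, the product of this density and the weight $1/(1+y_{j+1})=e^{-c}$ is
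\[
j\delta(e^c-1)^{j\delta-1}z_j^{-j\delta}
=e^{(j+1)\kappa(c)-j\kappa(c_j+x)}\ \frac{\rm d}{{\rm d}c}\Big(\frac{\psi(c)}{\psi(c_j+x)}\Big)^j.
\]
The derivative on the right is the transition density of the chain \eqref{eq:chain}. Multiply these identities over $j<i$, and include the factor $F(z_i)^{-i}=e^{-i\kappa(c_i+x)}$. Since $\kappa(c_1)=0$, this gives \eqref{eq:exact}. The Markov property then gives \eqref{eq:rec}.

\section*{Appendix B: Proof of Lemma \ref{lem:error}}

By \eqref{eq:approx} and \eqref{eq:exact},
\begin{equation}\label{eq:ratio}
\frac{H_i(x)}{\widetilde H_i(x)}=\E e^{\Xi},\qquad \Xi\triangleq\sum_{j=1}^ijD(c_j,x),
\end{equation}
where
\[
D(c,x)\triangleq\kappa(c)+\kappa(x)-\kappa(c+x)=\int_0^c\!\int_0^x-\kappa''(u+v)\dd v\dd u.
\]

(i) By \eqref{eq:concave}, $D$ is nonnegative and nondecreasing in both arguments. It is strictly increasing in $x$ when $c>0$. Fix the variables $U_j$. Induction in \eqref{eq:chain} shows that each $c_j$ is nondecreasing in $x$, and $c_2>0$. Hence $\Xi$, and with it the ratio, is strictly increasing in $x$ for $i\ge2$.

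Since $c_j\le(j-1)x$, we have $\Xi\to0$ uniformly as $x\to0$, so the ratio tends to $1$. As $\theta\to\infty$,
\[
\theta^{-\delta}F(\theta)\to\delta\int_0^\infty\frac{t^{-\delta}}{1+t}\dd t=A.
\]
Together with \eqref{eq:tail}, whose proof in Appendix D does not use the present lemma, this shows that the ratio tends to $R_i$. Since $\Xi$ is nondecreasing in $i$, so is $R_i$.

(ii) Let $\chi=ix\,L(ix)\in(0,\delta)$. Then $\chi\le uL(u)\le\delta$ for $0<u\le ix$. By \eqref{eq:chain},
$\frac1j\ln\frac1{U_j}=\int_{c_{j+1}}^{c_j+x}L(u)\dd u$. Hence, for $j<i$,
\[
U_j^{1/(j\chi)}(c_j+x)\le c_{j+1}\le U_j^{1/(j\delta)}(c_j+x).
\]
The variable $U_j$ is independent of $c_j$, and $\E U_j^{1/(jb)}=jb/(1+jb)$ for $b>0$. Also,
$\frac{jb}{1+jb}\big(\frac{b(j-1)}{1+b}+1\big)=\frac{bj}{1+b}$. Induction therefore gives
\[
\frac{\chi}{1+\chi}(j-1)x\le\E c_j\le\frac{\delta}{1+\delta}(j-1)x,\qquad j\le i.
\]
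Let $\xi_->0$ and $\xi_+$ be the minimum and maximum of $-\kappa''$ on $[0,ix]$. Then $\xi_-xc_j\le D(c_j,x)\le\xi_+xc_j$. Since $\sum_{j\le i}j(j-1)=(i^3-i)/3$, we obtain
\begin{equation}\label{eq:Xi}
0\le\Xi\le\xi_+\frac{i^3-i}3x^2,\qquad
\frac{\xi_-\chi}{1+\chi}\,\frac{i^3-i}3x^2\le\E\Xi\le\frac{\xi_+\delta}{1+\delta}\,\frac{i^3-i}3x^2.
\end{equation}
Take $i=k$ and $x=r/k$. Then $\chi$ and $\xi_\pm$ depend only on $\alpha$ and $r$, and $(i^3-i)x^2=(k-1/k)r^2$. Jensen's inequality in \eqref{eq:ratio} gives the lower bound, with $b_-=\xi_-\chi r^2/(3(1+\chi))$. The pointwise bound on $\Xi$ gives the upper bound, with $b_+=\xi_+r^2/3$.

\section*{Appendix C: Proof of Lemma \ref{lem:small}}

Fix $i$ and let $x\to0$ in \eqref{eq:Xi}. Then $\chi\to\delta$, $\xi_\pm\to-\kappa''(0)$, and $\E e^\Xi=1+\E\Xi+O(x^4)$. Since $\widetilde H_i(x)\to1$, \eqref{eq:concave} and \eqref{eq:ratio} give
\[
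H_i(x)-\widetilde H_i(x)=\frac{\delta^3(i^3-i)\,x^2}{3(1+\delta)(2-\delta)(1-\delta)^2}+o(x^2).
\]
Put $i=k_n$ and $x=s_nr$, multiply by $a_n$, and sum over $n$.

\section*{Appendix D: Proof of Lemma \ref{lem:large}}

For use in Appendix F, we allow $g_j$ to have the density $\gamma_\nu(g)=g^{\nu-1}e^{-g}/\Gamma(\nu)$ with any $\nu>0$. A different scale of the gains would only change $\eta$.

\emph{The density of $Z_j$.} Here $\eta\ge0$. The points $(\mu_l,g_l)$ form a PPP with intensity $\delta\mu^{\delta-1}\gamma_\nu(g)$. Substituting $\mu=g/t$ shows that the points $(X_l,g_l)$ form a PPP with intensity
\[
\delta t^{-1-\delta}g^\delta\gamma_\nu(g)=\delta\,\E[g_1^\delta]\,t^{-1-\delta}\,\gamma_{\nu+\delta}(g).
\]
By the marking theorem, given the unordered set $\mathcal X=\{X_l\}$, the gains attached to its points are i.i.d.\ with density $\gamma_{\nu+\delta}$. Let $Q(t)=\int_t^\infty\gamma_{\nu+\delta}(g)\dd g$ and $J=\eta+\sum_lX_l$. Since $\mu_l=g_l/X_l$,
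\begin{equation}\label{eq:void}
\Pr[\mu_1>\mu\mid\mathcal X]=\prod_{X\in\mathcal X}Q(\mu X).
\end{equation}
The density of $\mu_j$ is $\delta\mu^{j\delta-1}e^{-\mu^\delta}/(j-1)!$. Given $\mu_j=\mu$, the BSs beyond the $j$th have the law of the whole process conditioned on $\{\mu_1>\mu\}$. This event has probability $e^{-\mu^\delta}$. Hence, for measurable $\varphi\ge0$,
\[
\E\varphi(Z_j)=\frac{\delta}{(j-1)!}\int_0^\infty\mu^{j\delta-1}\,\E\big[\varphi(\mu J)\mathbf 1[\mu_1>\mu]\big]\dd\mu.
\]
Condition on $\mathcal X$, apply \eqref{eq:void}, and substitute $z=\mu J$. This shows that $Z_j$ has density
\begin{equation}\label{eq:dens}
f_j(z)=z^{j\delta-1}\ell_j(z),\qquad
\ell_j(z)\triangleq\frac{\delta}{(j-1)!}\,\E\Big[J^{-j\delta}\prod_{X\in\mathcal X}Q(zX/J)\Big].
\end{equation}
For $\eta=0$, we have $\E e^{-tJ}=\exp(-A_\nu t^\delta)$, where $A_\nu\triangleq\Gamma(1-\delta)\E[g_1^\delta]$. Thus
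\[
\E J^{-j\delta}=\frac1{\Gamma(j\delta)}\int_0^\infty t^{j\delta-1}e^{-A_\nu t^\delta}\dd t=\frac{(j-1)!}{\delta\,\Gamma(j\delta)A_\nu^j}.
\]
Noise only increases $J$, so $\ell_j$ is bounded for every $\eta\ge0$. Since $\mu_1>0$ almost surely, the product in \eqref{eq:void} increases to $1$ as $\mu\downarrow0$. Consequently, for $\eta=0$,
\begin{equation}\label{eq:ell}
\ell_j(z)\le\ell_j(0+)=\frac{1}{\Gamma(j\delta)A_\nu^j}.
\end{equation}

\emph{The limit.} Let $\eta=0$ and $\theta=e^x-1$. By \eqref{eq:back} and \eqref{eq:indep},
\[
H_i(x)=\int_{(0,\infty)^{2i}}f_i(z_i)\prod_{j<i}\frac{j\delta z_j^{j\delta-1}\mathbf 1[z_j<z_{j+1}+g_{j+1}]}{(z_{j+1}+g_{j+1})^{j\delta}}
\prod_{j\le i}\mathbf 1[\theta z_j<g_j]\gamma_\nu(g_j)\dd z_j\dd g_j.
\]
Substitute $z_j=u_j/\theta$ and multiply by $\theta^{\delta i(i+1)/2}$. By \eqref{eq:ell}, the new integrand is bounded by
\[
\ell_i(0+)\,u_i^{i\delta-1}\prod_{j<i}j\delta u_j^{j\delta-1}g_{j+1}^{-j\delta}\prod_{j\le i}\mathbf 1[u_j<g_j]\gamma_\nu(g_j),
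\]
and converges to this function as $\theta\to\infty$. After integration over the variables $u_j$, each $g_j$ has the power $j\delta-(j-1)\delta=\delta$. The integral of the bound is therefore
\[
\frac{\ell_i(0+)}{i\delta}\big(\E[g_1^\delta]\big)^i=C_i.
\]
Dominated convergence proves \eqref{eq:tail}, for every $\nu>0$. In particular, $H_k(r/k)\sim C_ke^{-\delta r(k+1)/2}$. The terms of \eqref{eq:qc} with the smallest $k_n$ dominate, which gives the second claim.

\section*{Appendix E: Proofs of Lemma \ref{lem:eval} and Theorem \ref{thm:opt}}

\emph{Stability.} Let $\tau(c)=\ln(1+c/\omega)$ and $\phi(c)=\kappa(c+x)-\kappa(c)$. By \eqref{eq:concave},
\begin{equation}\label{eq:lip}
0\le-\phi'(c)\le\kappa'(c)-\delta\le\delta\,\tau'(c).
\end{equation}
Fix $U_j$ and write \eqref{eq:chain} as $c_{j+1}=G_j(c_j)$. Differentiating gives $G_j'(c)=L(c+x)/L(G_j(c))$. The function $(\omega+c)L(c)$ is decreasing, and $G_j(c)<c+x$. Hence
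\begin{equation}\label{eq:contr}
0<\frac{{\rm d}\,\tau(G_j(c))}{{\rm d}\,\tau(c)}
=\frac{(\omega+c)L(c+x)}{(\omega+G_j(c))L(G_j(c))}\le1.
\end{equation}

\emph{Rounding.} Let $\Delta=\epsilon/i^3$, and take the grid $t_l=\tau^{-1}(l\Delta)$, $l\ge0$. Put $\hat c_1=0$, and let $\hat c_{j+1}$ be the largest grid point not exceeding $G_j(\hat c_j)$. By \eqref{eq:contr} and induction,
\[
0\le\tau(c_j)-\tau(\hat c_j)\le(j-1)\Delta.
\]
By \eqref{eq:lip}, it follows that $0\le\sum_{j\le i}j[\phi(\hat c_j)-\phi(c_j)]\le\delta\Delta(i^3-i)/3\le\epsilon$. Therefore
$\widehat H\triangleq\E\exp(-\sum_{j\le i}j\phi(\hat c_j))$ satisfies $(1-\epsilon)H_i(x)\le\widehat H\le H_i(x)$.

We have $\widehat H=\hat v_1(0)$, where $\hat v_{i+1}\equiv1$ and, for grid points $t\le(j-1)x$,
\[
\hat v_j(t)=\frac{e^{-j\phi(t)}}{\psi(t+x)^j}\sum_{l:\,t_l\le t+x}\hat v_{j+1}(t_l)\big[\psi(\min\{t_{l+1},t+x\})^j-\psi(t_l)^j\big].
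\]
Apart from its last term, this sum is a prefix sum of a sequence that does not depend on $t$. Each stage thus costs $O(1)$ operations per grid point. There are $i$ stages and at most $1+\tau(ix)/\Delta$ relevant grid points. This proves Lemma \ref{lem:eval}.

\emph{Knapsack step.} Compute $\widehat H_k$ for $H_k(r/k)$, $k\le M$, with accuracy $\epsilon/2$. This takes $O(\epsilon^{-1}M^5\ln(2+r/\omega))$ operations. Let $\hat q$ be \eqref{eq:qc} with these values, and let $\hat q^*$ be its maximum under \eqref{eq:feas}. Put $p_0=\max_{n,k}a_n\widehat H_k$. Since $K\ge1$, we have $0<p_0\le\hat q^*$.

Round each profit $a_n\widehat H_k$ down to a multiple of $\epsilon p_0/(2N)$. In this unit, the total profit of any design is an integer of size at most $2N^2/\epsilon$. For $n=1,\dots,N$ and each such integer, record the least storage with which files $1,\dots,n$ attain that total. Each entry is a minimum over the $M+1$ choices of $s_n$, so the table costs $O(MN^3/\epsilon)$ operations. The storage values need not be integers.

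Return a design $\mathbf s$ with the largest rounded total among those using storage at most $K$. Rounding reduces the profit of any design by at most $\epsilon p_0/2$. Hence
\[
q^c(\mathbf s)\ge\hat q(\mathbf s)\ge(1-\epsilon/2)\hat q^*\ge(1-\epsilon/2)^2q^{c*}\ge(1-\epsilon)q^{c*}.
\]

\section*{Appendix F: Proof of Theorem \ref{thm:naka}}

Let $B_j=Z_j/Y_j=1/(1+\SINR_j)$. In the first three steps, assume $\nu+\delta\ge1$.

\emph{A convexity property.} Call a positive function $\Lambda$ on $(0,\infty)$ \emph{geometrically convex} if $u\mapsto\ln\Lambda(e^u)$ is convex. This property is preserved by rescaling the argument, by products, by nonnegative powers, and by finite positive pointwise limits. By H\"older's inequality, it is also preserved by sums and by convergent integrals against positive measures. The functions $z^b$ with $b\in\mathbb R$, and $z+b$ and $e^{bz}$ with $b\ge0$, all have it. Since $\nu+\delta-1\ge0$, so does
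\[
\overline Q(t)\triangleq e^tQ(t)=\frac1{\Gamma(\nu+\delta)}\int_0^\infty(t+u)^{\nu+\delta-1}e^{-u}\dd u,
\]
and $1\le\overline Q(t)\le e^t$. As $\sum_{X\in\mathcal X}X/J=1-\eta/J$, \eqref{eq:dens} gives
\begin{equation}\label{eq:Lambda}
\Lambda_j(z)\triangleq e^zf_j(z)=\frac{\delta z^{j\delta-1}}{(j-1)!}\,\E\Big[J^{-j\delta}e^{z\eta/J}\prod_{X\in\mathcal X}\overline Q(zX/J)\Big].
\end{equation}
Thus $\Lambda_j$ is finite, positive and geometrically convex.

\emph{Two monotone transitions.} The pair $(Y_j,B_j)$ has density $yf_j(yb)\gamma_\nu(y(1-b))$. Given $Y_j=y$, the density of $B_j$ is therefore proportional to
\begin{equation}\label{eq:kernel}
(1-b)^{\nu-1}\Lambda_j(yb),\qquad0<b<1.
\end{equation}
For $y'>y$, geometric convexity makes $\Lambda_j(y'b)/\Lambda_j(yb)$ nondecreasing in $b$. This monotone likelihood ratio shows that the law of $B_j$ given $Y_j=y$ is stochastically nondecreasing in $y$.

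Next, let $\Pi_j({\rm d}y)=y^{-j\delta}\Pr[Y_{j+1}\in{\rm d}y]$. This measure is finite and nonzero on $(z,\infty)$ for each $z>0$. Given $Y_{j+1}=y$, the density of $Z_j$ is $j\delta z^{j\delta-1}y^{-j\delta}\mathbf 1[z<y]$. Bayes' rule gives
\[
\Pr[Y_{j+1}>y\mid Z_j=z]=\min\Big\{1,\frac{\Pi_j((y,\infty))}{\Pi_j((z,\infty))}\Big\},
\]
which is nondecreasing in $z$.

\emph{Association.} By \eqref{eq:back} and \eqref{eq:indep}, the sequence $Z_i,Y_i,Z_{i-1},\dots,Z_1,Y_1$ is a Markov chain. Hence so is its reversal $Y_1,Z_1,\dots,Y_i,Z_i$. Generate the reversal from $2i$ independent uniform variables, using one quantile transform for each draw. First draw $Y_1$. Then, in turn, draw $B_j$ given $Y_j$, set $Z_j=Y_jB_j$, and, if $j<i$, draw $Y_{j+1}$ given $Z_j$.

By the preceding step and induction, every $B_j$ is a nondecreasing function of the uniform variables. Every $\SINR_j$ is thus a nondecreasing function of their negatives. Nondecreasing functions of independent random variables are associated \cite{EPW}. Applying association to $\prod_{l<j}\mathbf 1[\SINR_l>\theta_l]$ and $\mathbf 1[\SINR_j>\theta_j]$, for $j=2,\dots,i$, gives \eqref{eq:pod}. This proves (i).

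If $\nu+\delta=1$ and $\eta=0$, then $\overline Q\equiv1$, and \eqref{eq:Lambda} is a constant multiple of $z^{j\delta-1}$. Then \eqref{eq:kernel} is the ${\rm Beta}(j\delta,1-\delta)$ law for every $y$. Each $B_j$ is therefore a function of its own uniform variable alone, and the $B_j$ are independent.

\emph{Sharpness.} Now let $\eta=0$, and let $\nu>0$ be arbitrary. By \eqref{eq:dens}, \eqref{eq:ell} and dominated convergence, as $\theta\to\infty$,
\[
\theta^{j\delta}\Pr[\SIR_j>\theta]=\E\int_0^{g_j}u^{j\delta-1}\ell_j(u/\theta)\dd u\ \longrightarrow\ \frac{\E[g_1^{j\delta}]}{\Gamma(1+j\delta)A_\nu^j}.
\]
Appendix D proves \eqref{eq:tail} for every $\nu$, and $\E[g_1^b]=\Gamma(\nu+b)/\Gamma(\nu)$. Hence
\[
\lim_{\theta\to\infty}\frac{\Pr[\SIR_1>\theta,\ \SIR_2>\theta]}{\Pr[\SIR_1>\theta]\Pr[\SIR_2>\theta]}
=\Gamma(1-\delta)\Gamma(1+\delta)\frac{\Gamma(\nu+\delta)^2}{\Gamma(\nu)\Gamma(\nu+2\delta)}.
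\]
The right side equals $1$ at $\nu=1-\delta$. Its logarithmic derivative in $\nu$ is positive, because the digamma function is strictly concave. The limit is thus below $1$ for $\nu<1-\delta$ and above $1$ for $\nu>1-\delta$. This proves (iii) and completes the proof of (ii).

\begin{thebibliography}{99}
\bibitem{JC} D. Jiang and Y. Cui, ``Partition-based caching in large-scale SIC-enabled wireless networks,'' arXiv:1610.09526, 2016.
\bibitem{WQ} M. Wildemeersch, T. Q. S. Quek, M. Kountouris, A. Rabbachin, and C. H. Slump, ``Successive interference cancellation in heterogeneous cellular networks,'' arXiv:1309.6788, 2013.
\bibitem{XT} X. Xu and M. Tao, ``Modeling, analysis, and optimization of coded caching in small-cell networks,'' arXiv:1703.10558, 2017.
\bibitem{ZH} X. Zhang and M. Haenggi, ``The performance of successive interference cancellation in random wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 6368--6388, 2014. Numbering as in arXiv:1402.1557.
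\bibitem{BK} B. B{\l}aszczyszyn and H. P. Keeler, ``Studying the SINR process of the typical user in Poisson networks by using its factorial moment measures,'' arXiv:1401.4005, 2014.
\bibitem{AW} I. Angervuori and R. Wichman, ``Stochastic analysis of successive interference cancellation in a narrow-beam LEO uplink,'' arXiv:2607.11620, 2026.
\bibitem{Me} M. L. Merani, ``Outage probability of power-based non-orthogonal multiple access (NOMA) on the uplink of a 5G cell,'' arXiv:1707.01280, 2017.
\bibitem{ABG} J. G. Andrews, F. Baccelli, and R. K. Ganti, ``A tractable approach to coverage and rate in cellular networks,'' \emph{IEEE Trans. Commun.}, vol. 59, pp. 3122--3134, 2011.
\bibitem{GH} R. K. Ganti and M. Haenggi, ``Asymptotics and approximation of the SIR distribution in general cellular networks,'' \emph{IEEE Trans. Wireless Commun.}, vol. 15, pp. 2130--2143, 2016.
\bibitem{La} E. L. Lawler, ``Fast approximation algorithms for knapsack problems,'' \emph{Math. Oper. Res.}, vol. 4, pp. 339--356, 1979.
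\bibitem{EPW} J. D. Esary, F. Proschan, and D. W. Walkup, ``Association of random variables, with applications,'' \emph{Ann. Math. Statist.}, vol. 38, pp. 1466--1474, 1967.
\bibitem{PPY} M. Perman, J. Pitman, and M. Yor, ``Size-biased sampling of Poisson point processes and excursions,'' \emph{Probab. Theory Related Fields}, vol. 92, pp. 21--39, 1992.
\bibitem{KB} H. P. Keeler and B. B{\l}aszczyszyn, ``SINR in wireless networks and the two-parameter Poisson-Dirichlet process,'' \emph{IEEE Wireless Commun. Lett.}, vol. 3, pp. 525--528, 2014.
\bibitem{Ha} M. Haenggi, ``SIR analysis via signal fractions,'' arXiv:2003.03442, 2020.
\end{thebibliography}

\end{document}
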